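\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\NP}{{\mathcal N}{\mathcal P}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calQ}{{\mathcal Q}}
\newcommand{\RR}{{\mathsf R}}
\newcommand{\BB}{{\mathsf B}}
\newcommand{\chv}{{\mathbf c}}
\newcommand{\vex}{{\mathbf x}}
\newcommand{\ele}{{\mathbf e}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\net}{net}
\DeclareMathOperator{\cut}{cut}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Learning Bayesian network structures\\ by a single linear program}
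\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Score-based learning of a Bayesian network structure amounts to maximizing a linear function over the characteristic imsets of the admissible graphs. This is $\NP$-hard already for networks of treewidth two, so in practice one solves a linear programming relaxation and then branches. We ask when branching is unnecessary. Is there a small relaxation, fixed before the data are seen, whose optimum is the correct structure whenever enough data are sampled from an admissible network?

We give such a relaxation, with at most $2n^{k+2}$ inequalities, for faithful networks of treewidth at most $k$ on $n$ variables. For decomposable models no faithfulness is needed: if the data come from any strictly positive Markov network of treewidth at most $k$, chordal or not, then with high probability one linear program returns an exactly BIC-optimal decomposable model of treewidth at most $k$. The required sample size is polynomial for fixed $k$. In contrast, for networks with two parents per node and a planar moral graph, every such relaxation needs $2^{n^{\Omega(1)}}$ inequalities, even with auxiliary variables. Consequently, a minor-closed class of moral graphs can be learned by a relaxation of polynomial size if and only if it has bounded treewidth.
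\end{abstract}

\section{Introduction}

A {\em Bayesian network} describes conditional independences among random variables by an acyclic directed graph. To {\em learn} its structure from data, one usually maximizes a quality criterion such as the {\em Bayesian information criterion} (BIC) over a set of admissible graphs. The most common restriction is a bound $k$ on the treewidth, because it makes inference in the learned model efficient. For $k=1$ the best structure is found by the greedy algorithm of Chow and Liu \cite{CL}. For every $k\geq2$ the problem is $\NP$-hard, both for decomposable models \cite{Sre} and for general networks \cite{KP}.

Hemmecke, Lindner and Studen\'y \cite{HLS} encoded each structure by a $0$-$1$-vector, its {\em characteristic imset}, of which the usual criteria are affine functions. Their aim was to learn by linear programming, and they asked for suitable polyhedral relaxations, in particular for restricted families such as chordal graphs. Many relaxations are now known \cite{JSGM,SH,CJKB,SC}, including some for bounded treewidth \cite{KB,PFL}. They are used together with branching or rounding, since their optima may be fractional. This is not only a worst-case phenomenon. As we will see in Section \ref{ssec.alg}, the standard relaxation has a fractional optimum for large samples from the network $a\to c\leftarrow b$.

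In this paper we study relaxations that need neither branching nor rounding when the model class is correct. We call a relaxation {\em consistent} if, for data sampled from a distribution faithful to an admissible graph, the maximum of BIC over the relaxation is attained only at that graph with probability tending to one. The data enter through the objective alone.

We show that the networks of treewidth at most $k$ on $n$ variables have a consistent relaxation with at most $2n^{k+2}$ inequalities (Theorem \ref{thm.bn}). For decomposable models we prove more. Let the data come from any strictly positive distribution that is Markovian with respect to an undirected graph of treewidth at most $k$. The graph need not be chordal, and the distribution need not be faithful to it. Then, with high probability, every optimal vertex of our relaxation is the imset of a BIC-optimal chordal graph. For fixed $k$, a sample size polynomial in $n$ and in the inverse strength of the weakest edge suffices (Theorem \ref{thm.mn}).

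We also show that bounded treewidth is the limit of this approach. For networks with at most two parents per node and a planar moral graph, every consistent relaxation has size $2^{n^{\Omega(1)}}$ (Theorem \ref{thm.lower}). Hence, for a minor-closed restriction on the moral graph, consistent relaxations of polynomial size exist exactly when the treewidth is bounded (Theorem \ref{thm.dich}). No assumption from complexity theory is involved.

Polynomial-time methods with statistical guarantees were known before. They use independence tests and dynamic programming \cite{NB,CG}, or greedy search \cite{CM}, and their guarantees depend on assumptions about the source of the data. A relaxation gives something in addition. It bounds the best score for {\em every} database, and an integral optimum proves its own optimality, whether or not the assumptions hold. To our knowledge, no relaxation of polynomial size was known to be consistent for any $k\geq 2$.

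Our relaxation expresses one fact: a chordal graph can be directed away from any of its nodes without changing its characteristic imset. For $k=1$ this is Martin's formulation of the forest polytope \cite{Mar}. In general it is a compact form of the clutter inequalities of Studen\'y and Cussens \cite{SC}. These were conjectured to describe the convex hull of the imsets of chordal graphs, and the conjecture was refuted in \cite{SCK}. Our positive results rest on two properties that hold nevertheless. First, the relaxation implies all inequalities given by submodular functions, so no fractional point has a larger likelihood than the saturated model. Second, a fractional point that contains the edges of a graph dominates a convex combination of triangulations of that graph.

\section{Basic concepts}

Throughout, $N$ is a set of $n\geq2$ variables and $k\geq1$ is an integer. Logarithms are natural. We abbreviate unions by juxtaposition; for example, $ijZ$ stands for $\{i,j\}\cup Z$.

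\subsection{Graphical concepts}

We write DAG for acyclic directed graph and $\pa_G(i)$ for the set of parents of $i$ in $G$. An {\em immorality} is an induced subgraph $a\to c\leftarrow b$. The {\em moral graph} of a DAG arises by joining all pairs of nodes with a common child and dropping the directions. An undirected graph is {\em chordal} if and only if it can be directed to a DAG without immoralities. In that case, any prescribed node can be left without parents, by starting a maximum cardinality search there. We refer to \cite{Lau} for background.

A {\em $k$-triangulation} of an undirected graph $K$ is a chordal graph on the same nodes that contains $K$ and has no clique with more than $k+1$ nodes. The graph $K$ has {\em treewidth} at most $k$ if it has a $k$-triangulation; it then has at most $kn$ edges. The treewidth of a DAG is that of its moral graph.

A non-empty set $C\subseteq N$ is {\em connected} if it induces a connected subgraph of $K$. By $\partial C$ we denote the set of nodes outside $C$ with a neighbour in $C$. An {\em elimination scheme} $F$ of $K$ is obtained as follows. In each component $C$ of $K$ pick a node $v$, put $C_v:=C$, and continue with the components of $C\setminus\{v\}$. We identify $F$ with the directed graph given by $\pa_F(v):=\partial C_v$.

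Every $u\in\partial C_v$ satisfies $C_u\supsetneq C_v$, so $F$ is acyclic. For distinct $u,u'\in\partial C_v$ the sets $C_u,C_{u'}$ are nested, and $C_u\subsetneq C_{u'}$ gives $u'\in\partial C_u$. Thus $F$ has no immoralities. Finally, the end of an edge of $K$ that is picked first is a parent of the other end. Hence, if $|\partial C_v|\leq k$ for all $v$, the graph underlying $F$ is a $k$-triangulation of $K$.

\subsection{Learning Bayesian network structures}\label{ssec.learn}

Variable $i$ takes $r_i\geq2$ values. We put $r:=\max_i r_i$ and $r_A:=\prod_{i\in A}r_i$. By a {\em set function} we mean a map $h:2^N\to{\mathbb R}$ with $h(\emptyset)=0$, and we write
\[
h(i|B):=h(iB)-h(B),\qquad I_h(i,j|Z):=h(i|Z)-h(i|jZ).
\]
In a {\em triplet} $(i,j|Z)$ the nodes $i,j$ are distinct and lie outside $Z$. The function $h$ is {\em submodular} if $I_h\geq0$ for all triplets. The main example is the {\em entropy function} of a distribution $P$, which assigns to $A$ the entropy of the marginal $P_A$. Then $I_h$ is conditional mutual information.

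A distribution $P$ is {\em Markovian} with respect to a graph if it satisfies the conditional independences that the graph displays, and {\em faithful} to the graph if it satisfies exactly these. For a DAG $G$, the number $\sum_i h(i|\pa_G(i))-h(N)$ is the least Kullback--Leibler divergence $\KL(P\|Q)$ over all $Q$ Markovian with respect to $G$. Almost all choices of conditional probability tables for $G$ give a faithful distribution \cite{Meek}.

A database $D$ of length $\ell$ has an empirical distribution $\hat P$, with entropy function $\hat h$. Put $d(A):=r_A-1$. We use the penalized log-likelihood
\begin{equation}\label{eq.score}
\calQ(G,D):=-\sum_{i\in N}g(i|\pa_G(i)),\qquad\mbox{where } g:=\ell\,\hat h+\lambda\,d.
\end{equation}
Here $\lambda>0$ is the penalty per free parameter, and BIC is the case $\lambda=\frac12\log\ell$.

\subsection{Polyhedral approach to learning}\label{ssec.alg}

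Our vectors are indexed by the non-empty sets $T\subseteq N$. The {\em characteristic imset} $\chv_G$ of a DAG $G$ has $\chv_G(T)=1$ if $T\setminus\{i\}\subseteq\pa_G(i)$ for some $i\in T$, and $\chv_G(T)=0$ otherwise. Two DAGs have the same imset if and only if they are Markov equivalent. For a chordal graph $H$, all ways of directing it to a DAG without immoralities give the same vector $\chv_H$, the indicator of the cliques of $H$ \cite{HLS}.

A {\em parent system} $\eta$ consists of numbers $\eta(i|B)\geq0$, for $i\in N$ and $B\subseteq N\setminus\{i\}$ with $|B|\leq k$, such that $\sum_B\eta(i|B)=1$ for each $i$. These are the variables of \cite{JSGM}. As in \cite{SH}, we put
\[
\chv_\eta(T):=\sum_{i\in T}\ \sum_{B\supseteq T\setminus\{i\}}\eta(i|B).
\]
This is $1$ for $|T|=1$ and $0$ for $|T|>k+1$. A DAG $G$ with at most $k$ parents per node defines a $0$-$1$ parent system $\eta_G$, and $\chv_{\eta_G}=\chv_G$.

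A set function $h$ defines the linear function
\[
h[\chv]:=\sum_T w_h(T)\,\chv(T),\qquad\mbox{where }w_h(T):=\sum_{A\subseteq T}(-1)^{|T\setminus A|}h(A).
\]
M\"obius inversion gives $h(i|B)=\sum_{T:\,i\in T\subseteq iB}w_h(T)$, and therefore
\begin{equation}\label{eq.key}
h[\chv_\eta]=\sum_{i\in N}\sum_B\eta(i|B)\,h(i|B).
\end{equation}
So the right-hand side depends on $\eta$ only through $\chv_\eta$. In particular, $\calQ(G,D)=-g[\chv_G]$, and we call $-g[\chv]$ the {\em score} of an arbitrary vector $\chv$. We also put
\[
\gap_h(\chv):=h[\chv]-h(N).
\]
If $h$ is the entropy function of $P$, then $\gap_h(\chv_G)=0$ if and only if $P$ is Markovian with respect to $G$.

\begin{definition}\rm
Let $\calG$ be a set of DAGs over $N$. A {\em relaxation} for $\calG$ is a polyhedron containing $\chv_G$ for all $G\in\calG$. It has {\em size} at most $s$ if it is an affine image of a polyhedron described by $s$ inequalities and any number of equations. It is {\em consistent} if the following holds for every $G\in\calG$ and every strictly positive $P$ faithful to $G$: for $\ell$ independent samples from $P$, the probability that $\chv_G$ is the unique maximizer of BIC over the relaxation tends to $1$ as $\ell\to\infty$.
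\end{definition}

Having the right lattice points does not make a relaxation consistent. The relaxation of \cite{JSGM} is given by the {\em cluster inequalities}
\begin{equation}\label{eq.cluster}
\sigma(C):=\sum_{i\in C}\ \sum_{B:\,B\cap C=\emptyset}\eta(i|B)-1\ \geq\ 0\qquad(\emptyset\neq C\subseteq N).
\end{equation}
Every integral vector $\chv_\eta$ with $\eta$ satisfying (\ref{eq.cluster}) is the imset of a DAG \cite[Corollary 21]{SH}. Now let $N=\{a,b,c\}$ and $\eta(i|\emptyset)=\eta(i|N\setminus\{i\})=\frac12$ for all $i$. Then (\ref{eq.cluster}) holds, and $2\gap_h(\chv_\eta)=I_h(a,b|\emptyset)-I_h(a,b|c)$. This is negative for every distribution faithful to $a\to c\leftarrow b$. For large samples, $\chv_\eta$ thus beats all DAGs by a margin linear in $\ell$.

\section{Rooted relaxations}

In this section we define two polytopes, one for chordal graphs and one for DAGs, and establish their combinatorial properties. No data are involved yet.

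\begin{definition}\rm
The {\em rooted relaxation} $\RR_k$ is the set of all vectors $\chv$ such that, for every $s\in N$, there is a parent system $\eta^s$ with
\[
\eta^s(s|\emptyset)=1\qquad\mbox{and}\qquad\chv_{\eta^s}=\chv .
\]
\end{definition}

The only inequalities are $\eta^s(i|B)\geq0$, so $\RR_k$ has size at most $n^{k+2}$. It contains $\chv_H$ for every chordal graph $H$ of treewidth at most $k$. Since $s$ has no parents in $\eta^s$, every $\chv\in\RR_k$ satisfies
\begin{equation}\label{eq.edge}
1-\chv(is)=\sum_{B:\,s\notin B}\eta^s(i|B)\quad(i\neq s),\qquad\quad \chv(sT)\leq\chv(T)\quad(T\neq\emptyset).
\end{equation}
In particular, all entries of $\chv$ lie between $0$ and $1$.

{\bf Remark.} By (\ref{eq.key}), every $\chv\in\RR_k$ satisfies $h[\chv]\geq h(\{s\})$ for all non-decreasing set functions $h$ and all $s$. When $h$ is the indicator of a family that is closed under supersets and contains a singleton, this is a clutter inequality of \cite{SC}. The systems $\eta^s$ are the Farkas certificates for these inequalities. \eoproof

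We say that a triplet $(i,j|Z)$ {\em covers} $T$ if $ij\subseteq T\subseteq ijZ$, and we let $\ele_{ij|Z}$ be the indicator vector of the covered sets. A vector $\chv$ is {\em structural} if
\begin{equation}\label{eq.struct}
\chv={\mathbf 1}-\sum\kappa(i,j|Z)\,\ele_{ij|Z}
\end{equation}
for some real coefficients $\kappa\geq0$. Apart from integrality, these are the structural imsets of \cite{Stu} in the coordinates of \cite{HLS}. We have $h[{\mathbf 1}]=h(N)$ and $h[\ele_{ij|Z}]=-I_h(i,j|Z)$, and $w_h$ ranges over all vectors. So (\ref{eq.struct}) is equivalent to
\begin{equation}\label{eq.gap}
\gap_h(\chv)=\sum\kappa(i,j|Z)\,I_h(i,j|Z)\qquad\mbox{for all set functions }h.
\end{equation}

\begin{theorem}\label{thm.struct}
Every $\chv\in\RR_k$ is structural. Moreover, for every submodular $h$ and all distinct $a,b\in N$,
\[
\gap_h(\chv)\ \geq\ (1-\chv(ab))\cdot I_h(a,b\,|\,N\setminus ab)\ \geq\ 0 .
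\]
\end{theorem}

\boproof Order $N$ arbitrarily as $s_1,\dots,s_n$ and put $Z_m:=\{s_1,\dots,s_m\}$. For a set function $h$ let $h_m(A):=h(A\cup Z_m)-h(Z_m)$. Then $h_0=h$ and $h_n=0$.

Fix $m\geq1$ and let $s=s_m$. We evaluate $h_{m-1}[\chv]-h_m[\chv]$ by (\ref{eq.key}), using the system $\eta^s$ for both terms. A node $i\in Z_{m-1}$ contributes nothing. The node $s$ has no parents and contributes $h(Z_m)-h(Z_{m-1})$. For $i\notin Z_m$, the difference $h_{m-1}(i|B)-h_m(i|B)$ is $0$ if $s\in B$, and $I_h(i,s|B\cup Z_{m-1})$ otherwise. Summing over $m$ gives
\[
\gap_h(\chv)=\sum_{m=1}^n\ \sum_{i\notin Z_m}\ \sum_{B:\,s_m\notin B}\eta^{s_m}(i|B)\;I_h(i,s_m\,|\,B\cup Z_{m-1}),
\]
which is of the form (\ref{eq.gap}). For the second claim choose $s_{n-1}=b$ and $s_n=a$. By (\ref{eq.edge}), the terms with $m=n-1$ add up to $(1-\chv(ab))\,I_h(a,b|N\setminus ab)$, and all other terms are non-negative. \eoproof

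Next we compare a point of $\RR_k$ with the triangulations of a graph. Fix $\chv\in\RR_k$, a parent system $\eta$ with $\chv_\eta=\chv$, and an undirected graph $K$ over $N$. The {\em defect} of $\chv$ on $K$ is
\[
\delta:=\sum_{ij\mbox{\scriptsize\ edge of }K}(1-\chv(ij)).
\]

\begin{lemma}\label{lem.cluster}
For every connected set $C$ of $K$, the slack in (\ref{eq.cluster}) satisfies $0\leq\sigma(C)\leq\delta$.
\end{lemma}

\boproof Let $h_C(A)$ be $1$ if $A$ meets $C$, and $0$ otherwise. This function is submodular, and $\sigma(C)=\gap_{h_C}(\chv)$ by (\ref{eq.key}). Hence $\sigma(C)\geq0$, and $\sigma$ may be computed from any of the systems $\eta^s$.

Let $u\in C$ and $v\notin C$, and use $\eta^u$. When $v$ is added to $C$, the terms of the old nodes in (\ref{eq.cluster}) do not increase. The new term is at most $\sum_{B:\,u\notin B}\eta^u(v|B)=1-\chv(uv)$. As $\sigma$ vanishes on singletons, the upper bound follows by building $C$ along a spanning tree. \eoproof

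For $v\notin B$ let $C(v,B)$ be the component of $K-B$ that contains $v$. Clearly, $\partial C(v,B)\subseteq B$. The {\em trimmed system} $\bar\eta$ is obtained from $\eta$ by moving each weight $\eta(v|B)$ from $B$ to the subset $\partial C(v,B)$. Note that $\chv_{\bar\eta}\leq\chv$.

\begin{theorem}\label{thm.round}
The trimmed system is a convex combination
\[
\bar\eta=\sum_F\mu_F\,\eta_F+\nu\,\eta'\qquad\mbox{with}\qquad\nu\leq2^kn^{k+2}\,\delta,
\]
where the $F$ are elimination schemes of $K$ with at most $k$ parents per node, and $\eta'$ is a parent system.
\end{theorem}

\boproof We consider vectors $y$ indexed by the pairs $(C,v)$ with $C$ connected and $v\in C$. We think of $y(C,v)$ as a flow that leaves $C$ and enters every component of $C\setminus\{v\}$. Accordingly, put
\[
\net_y(C):=\sum_{v\in C}y(C,v)-\sum_{(C',v):\ C\mbox{\scriptsize\ is a component of }C'\setminus\{v\}}y(C',v).
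\]
Let $b(C)$ be $1$ if $C$ is a component of $K$, and $0$ otherwise. For an elimination scheme $F$, the indicator $y_F$ of the pairs $(C_v,v)$ satisfies $\net_{y_F}=b$. Now define
\[
y(C,v):=\sum_{B:\,C(v,B)=C}\eta(v|B)\qquad\mbox{and}\qquad e:=\net_y-b .
\]
Then $y(C,v)=\bar\eta(v|\partial C)$ if $|\partial C|\leq k$, and $y(C,v)=0$ otherwise.

We first bound $e$. Let $A$ be connected and sum $e(C)$ over all connected $C\supseteq A$. A pair $(C,v)$ with $C\supseteq A$ and $v\notin A$ occurs once with each sign, because exactly one component of $C\setminus\{v\}$ contains $A$. For $v\in A$ we have $C(v,B)\supseteq A$ if and only if $B\cap A=\emptyset$. Therefore
\[
\sum_{C\supseteq A}e(C)=\sum_{v\in A}\sum_{C\supseteq A}y(C,v)-1=\sigma(A).
\]
Every connected proper superset of a connected set $C$ meets $\partial C$, and $C\cup Z$ is connected for $Z\subseteq\partial C$. So inclusion--exclusion yields
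\[
e(C)=\sum_{Z\subseteq\partial C}(-1)^{|Z|}\,\sigma(C\cup Z).
\]
Suppose $e(C)<0$. Then $C$ is a component of $K$, or a component of $C'\setminus\{v\}$ with $y(C',v)>0$. In both cases $|\partial C|\leq k+1$, and Lemma \ref{lem.cluster} gives $e(C)\geq-2^k\delta$. A connected set $C$ is determined by $\partial C$ and one of its nodes, so there are at most $n^{k+2}$ such sets. Hence
\begin{equation}\label{eq.neg}
\sum_C\max\{-e(C),0\}\leq2^kn^{k+2}\delta .
\end{equation}

We now decompose $y$. As long as the support of the current vector contains the support of some $y_F$, subtract the largest multiple of $y_F$ that keeps it non-negative. Each step shrinks the support, so we end with $y=\sum_F\mu_Fy_F+y'$, where $y'\geq0$ supports no elimination scheme. Put $\nu:=1-\sum_F\mu_F$. Then $\sum_Cy'(C,v)=\nu$ for every $v$. Thus $\nu\geq0$, and we obtain the stated representation of $\bar\eta$. Moreover, $\net_{y'}=e+\nu b$.

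It remains to bound $\nu$. Recursively, call a connected set $C$ {\em good} if there is $v\in C$ such that $y'(C,v)>0$ and all components of $C\setminus\{v\}$ are good. Call it {\em bad} otherwise. Since $y'$ supports no elimination scheme, some component of $K$ is bad. Any positive flow $y'(C,v)$ that leaves a bad set enters at least one bad set. Hence
\[
0\ \geq\sum_{C\mbox{\scriptsize\ bad}}\net_{y'}(C)\ \geq\ \nu+\sum_{C\mbox{\scriptsize\ bad}}e(C),
\]
and (\ref{eq.neg}) completes the proof. \eoproof

The pairs $(C,v)$ are essentially the states of the dynamic program of Arnborg, Corneil and Proskurowski \cite{ACP}. Obtaining flow conservation by M\"obius inversion follows Fiorini's proof of Falmagne's theorem on random orders \cite{Fio}, which corresponds to a complete graph $K$. The point here is that $\RR_k$ does not depend on $K$: one polytope serves all graphs.

\begin{corollary}\label{cor.tw}
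A graph $K$ has treewidth at most $k$ if and only if some $\chv\in\RR_k$ equals $1$ on all edges of $K$. Every such $\chv$ is componentwise at least a convex combination of imsets of $k$-triangulations of $K$.
\end{corollary}

\boproof The imset of a $k$-triangulation is such a point. Conversely, $\delta=0$ gives $\nu=0$ and $\chv\geq\chv_{\bar\eta}=\sum_F\mu_F\chv_F$. \eoproof

To pass from chordal graphs to DAGs, we allow independences to be imposed inside the cliques.

\begin{definition}\rm
The polytope $\BB_k$ consists of all vectors $\vex$ for which there are a parent system $\eta$, a point $\chv\in\RR_k$ and coefficients $\kappa\geq0$ with
\[
\vex=\chv_\eta=\chv-\sum_{(i,j|Z):\ |Z|\leq k-1}\kappa(i,j|Z)\,\ele_{ij|Z}.
\]
\end{definition}

This adds at most $2n^{k+1}$ non-negative variables, so $\BB_k$ has size at most $2n^{k+2}$. Its points are non-negative, and they are structural by Theorem \ref{thm.struct}.

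\begin{theorem}\label{thm.lattice}
The lattice points of $\RR_k$ are exactly the imsets of chordal graphs of treewidth at most $k$. The lattice points of $\BB_k$ are exactly the imsets of DAGs of treewidth at most $k$.
\end{theorem}

\boproof Let $\chv\in\RR_k$ be integral, and let $K$ consist of the pairs on which $\chv$ is $1$. The triangulations in Corollary \ref{cor.tw} can have no further edges. So $K$ is chordal of treewidth at most $k$, and $\chv\geq\chv_K$. By (\ref{eq.edge}), $\chv=\chv_K$.

Let $G$ be a DAG of treewidth at most $k$, and let $H$ be a $k$-triangulation of its moral graph, directed without immoralities. Every independence displayed by $H$ is displayed by $G$. In this situation, Chickering's theorem \cite[Theorem 4]{Chi} gives a sequence of DAGs from $G$ to $H$ in which each step either passes to a Markov equivalent DAG or adds one arc. Adding $j\to i$ when $i$ has the parent set $Z$ adds $\ele_{ij|Z}$ to the imset. Hence $\chv_H-\chv_G$ is a sum of such vectors. For each of them $\chv_H(ijZ)=1$, so $|Z|\leq k-1$. Thus $\chv_G\in\BB_k$.

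Conversely, let $\vex=\chv_\eta\in\BB_k$ be integral. As $\vex$ is structural, $\gap_{h_C}(\vex)\geq0$ for all $C$, which is (\ref{eq.cluster}). So $\vex=\chv_G$ for a DAG $G$, by the result of \cite{SH} quoted above. The corresponding $\chv\in\RR_k$ satisfies $\chv\geq\chv_G$. By (\ref{eq.edge}) it equals $1$ on all edges of the moral graph of $G$, and Corollary \ref{cor.tw} applies. \eoproof

\section{Learning by linear programming}

We now maximize the score over $\RR_k$ and $\BB_k$. For fixed $k$ these are explicit linear programs of polynomial size, and an optimal vertex can be found by breaking ties lexicographically. In view of the hardness results in \cite{Sre,KP}, one cannot expect this vertex to be integral for all databases. We show that it is integral for sampled ones.

\subsubsection*{Our assumptions}

The database consists of $\ell$ complete, independent samples from a distribution $P$ with entropy function $h$. The score is (\ref{eq.score}). As in \cite{HLS}, we regard its coefficients as given. We fix an error probability $\beta\in(0,1)$ and put
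\[
t:=\log\bigl(2(rn)^{k+1}/\beta\bigr).
\]
All we need from probability theory is the following standard estimate.

\begin{lemma}\label{lem.sample}
With probability at least $1-\beta$, all $A\subseteq N$ with $|A|\leq k+1$ satisfy
\[
\KL(\hat P_A\|P_A)\leq r_A\,t/\ell\qquad\mbox{and}\qquad|\hat h(A)-h(A)|\leq2r_A\sqrt{t/\ell}.
\]
\end{lemma}

\boproof The marginal tables of the non-empty sets $A$ have at most $(rn)^{k+1}$ cells in total. For a cell with probability $p>0$ and relative frequency $\hat p$, put $\varphi:=\hat p\log(\hat p/p)-\hat p+p$. Chernoff's bounds for the two tails give $\Pr(\varphi>t/\ell)\leq2e^{-t}$. So, with probability at least $1-\beta$, all cells have $\varphi\leq t/\ell$. Summing over the cells of $A$ gives the first claim. For the second, note that $(\sqrt{\hat p}-\sqrt p)^2\leq\varphi$ and that $z\mapsto z^2\log z^2$ has Lipschitz constant $2$ on $[0,1]$. \eoproof

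\subsection{Learning decomposable models of bounded treewidth}

Let $P$ be strictly positive. Its {\em dependence graph} $K$ has an edge $ij$ whenever $I_h(i,j|N\setminus ij)>0$. This is the smallest undirected graph with respect to which $P$ is Markovian; in particular, separation in $K$ implies conditional independence \cite[Theorem 3.7]{Lau}. Let $\gamma>0$ be the least value of $I_h(i,j|N\setminus ij)$ over the edges of $K$, with $\gamma:=1$ if there are none.

\begin{theorem}\label{thm.mn}
Let $P$ be strictly positive, with a dependence graph $K$ of treewidth at most $k$. Put $\Lambda:=5k\,2^kn^{k+4}r^{k+1}$ and suppose that
\[
4t<\lambda\leq\ell\,(\gamma/\Lambda)^2 .
\]
Then, with probability at least $1-\beta$, every maximizer of the score over $\RR_k$ is a convex combination of imsets of $k$-triangulations of $K$. In particular, every optimal vertex of $\RR_k$ is then the imset of a graph of maximum score among all chordal graphs of treewidth at most $k$.
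\end{theorem}

For BIC, the hypothesis reads $\ell>(2(rn)^{k+1}/\beta)^8$ and $2\ell/\log\ell\geq(\Lambda/\gamma)^2$. So it holds for all $\ell$ beyond a polynomial in $(rn)^k$, $1/\gamma$ and $1/\beta$.

\boproof Assume the estimates of Lemma \ref{lem.sample}. Let $\chv=\chv_\eta$ minimize $g[\,\cdot\,]$ over $\RR_k$. Let $\delta$ be its defect on $K$, and let $\bar\eta$ be the trimmed system.

We first show that trimming can only improve the score. Let $B':=\partial C(v,B)$ be a proper subset of $B$, where $|B|\leq k$. It separates $v$ from $B\setminus B'$ in $K$. So $P$ gives $v$ the same conditional distribution given $B$ as given $B'$. This has two consequences. One is $h(v|B)=h(v|B')$. The other, since an entropy is at most a cross-entropy, is
\[
\hat h(v|B')-\hat h(v|B)\ \leq\ \KL(\hat P_{vB}\|P_{vB})-\KL(\hat P_B\|P_B)\ \leq\ r_{vB}\,t/\ell .
\]
On the other hand, $d(v|B)-d(v|B')=(r_v-1)(r_B-r_{B'})\geq r_{vB}/4$. As $\lambda>4t$, we get $g(v|B)>g(v|B')$. By (\ref{eq.key}),
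\begin{equation}\label{eq.trim}
h[\chv]=h[\chv_{\bar\eta}],\qquad g[\chv]\geq g[\chv_{\bar\eta}],
\end{equation}
and the inequality is strict unless $\eta=\bar\eta$.

Put $f:=g-\ell h=\ell(\hat h-h)+\lambda d$. For $|B|\leq k$, all values $f(v|B)$ lie in an interval of length $r^{k+1}(8\sqrt{\ell t}+\lambda)$. So the values of $f[\,\cdot\,]$ at the vectors of any two parent systems differ by at most
\[
W:=n\,r^{k+1}(8\sqrt{\ell t}+\lambda)\ <\ 5n\,r^{k+1}\sqrt{\ell\lambda}\ \leq\ \frac{\ell\gamma}{k\,2^kn^{k+3}} .
\]
Here we used the hypothesis and $\lambda\leq\ell$, which follows from $\gamma\leq\Lambda$.

Let $H^*$ minimize $g[\chv_H]$ over the $k$-triangulations $H$ of $K$. All of them have $h[\chv_H]=h(N)$, because $P$ is Markovian with respect to them. Hence $H^*$ also minimizes $f[\chv_H]$. Theorem \ref{thm.round} now gives
\[
f[\chv_{\bar\eta}]\ \geq\ f[\chv_{H^*}]-\nu W\ \geq\ f[\chv_{H^*}]-2^kn^{k+2}\delta\,W .
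\]
Since $K$ has at most $kn$ edges, Theorem \ref{thm.struct} gives $h[\chv]\geq h(N)+\gamma\delta/(kn)$. Together with (\ref{eq.trim}) we obtain
\[
g[\chv_{H^*}]\ \geq\ g[\chv]\ \geq\ g[\chv_{\bar\eta}]\ \geq\ g[\chv_{H^*}]+\delta\Bigl(\frac{\ell\gamma}{kn}-2^kn^{k+2}W\Bigr).
\]
The bracket is positive. So $\delta=0$, and equality holds throughout. It follows that $\nu=0$ and $\eta=\bar\eta$, that is, $\chv=\sum_F\mu_F\chv_F$. The last claim holds because $\RR_k$ contains the imsets of all chordal graphs of treewidth at most $k$. \eoproof

If $K$ is not chordal, exponentially many triangulations may have the same number of parameters, and sampling noise decides which of them is best. By the theorem, the linear program makes this choice exactly as well.

{\bf Remark.} Without positivity the problem changes its nature. Given a hypergraph on $N$, attach an independent fair bit to each hyperedge, and let variable $i$ list the bits of the hyperedges containing $i$. This distribution is Markovian with respect to a chordal graph if and only if every hyperedge is connected in that graph. Gottlob and Greco \cite{GG} showed that it is $\NP$-hard to decide whether such a graph of treewidth three exists. \eoproof

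\subsection{Learning Bayesian networks of bounded treewidth}

Now let $P$ be Markovian with respect to a DAG $G$. Call a triplet {\em essential} if it covers a set $T$ with $\chv_G(T)=1$. In an essential triplet $(i,j|Z)$, the nodes $i$ and $j$ are adjacent or have a common child in $Z$. Let $\gamma_G$ be the least value of $I_h$ over the essential triplets, with $\gamma_G:=1$ if there are none. If $P$ is faithful to $G$, then $\gamma_G>0$.

\begin{theorem}\label{thm.bn}
Let $P$ be Markovian with respect to a DAG $G$ of treewidth at most $k$, and let $\gamma_G>0$.
\begin{itemize}
\item[(a)] If $\lambda\to\infty$ and $\lambda/\ell\to0$ as $\ell\to\infty$, then $\chv_G$ is the unique maximizer of the score over $\BB_k$ with probability tending to $1$. In particular, $\BB_k$ is a consistent relaxation for the DAGs of treewidth at most $k$.
\item[(b)] Let every node of $G$ have at most $\Delta$ children, and put $L:=(2r)^{k+1}$. If
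\[
2L\sqrt{\ell t}<\lambda\leq\frac{\ell\,\gamma_G}{L(\Delta+1)},
\]
then $\chv_G$ is the unique maximizer with probability at least $1-\beta$.
\end{itemize}
\end{theorem}

The range in (b) is non-empty once $\ell>4L^4(\Delta+1)^2t/\gamma_G^2$. So for fixed $k,r,\Delta$ and $\gamma_G$, and a suitable penalty, $O(\log(n/\beta))$ samples suffice.

\boproof We have $\chv_G\in\BB_k$ by Theorem \ref{thm.lattice}, and $h[\chv_G]=h(N)$. Every $\vex\in\BB_k$ is structural and has its entries in $[0,1]$. Put
\[
a:=\sum_{T:\,\chv_G(T)=1}(1-\vex(T)),\qquad b:=\sum_{T:\,\chv_G(T)=0}\vex(T).
\]
Let $\Delta$ bound the number of children, as in (b). A node lies in at most $2^k(\Delta+1)$ sets $T$ with $\chv_G(T)=1$, so a triplet covers at most that many of them. Writing $\vex$ in the form (\ref{eq.struct}) and using (\ref{eq.gap}), we get
\begin{equation}\label{eq.margin}
\gap_h(\vex)\ \geq\ \gamma_G\sum_{\mbox{\scriptsize essential}}\kappa(i,j|Z)\ \geq\ \frac{\gamma_G\,a}{2^k(\Delta+1)} .
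\end{equation}

For (a), it is enough to compare $\chv_G$ with each of the finitely many vertices $\vex\neq\chv_G$ of $\BB_k$. If $\gap_h(\vex)>0$, then $(g[\vex]-g[\chv_G])/\ell$ converges in probability to this positive number. If $\gap_h(\vex)=0$, then $a=0$ by (\ref{eq.margin}), and hence $b>0$. Since $w_d(T)=\prod_{i\in T}(r_i-1)\geq1$, we have $d[\vex]-d[\chv_G]\geq b$. Moreover, $\gap_{\hat h}(\vex)\geq0$ because $\vex$ is structural, and $\gap_{\hat h}(\chv_G)\leq\KL(\hat P\|P)$ by Section \ref{ssec.learn}. Thus
\[
g[\vex]-g[\chv_G]\ \geq\ \lambda b-\ell\,\KL(\hat P\|P).
\]
The last term is bounded in probability, by Lemma \ref{lem.sample} with $n-1$ in place of $k$. As $\lambda\to\infty$, part (a) follows.

For (b), assume the estimates of Lemma \ref{lem.sample}. For $|T|\leq k+1$ they give $\ell\,|w_{\hat h}(T)-w_h(T)|\leq2L\sqrt{\ell t}<\lambda$. Also $1\leq w_d(T)\leq r^{k+1}$. Hence every $\vex\neq\chv_G$ in $\BB_k$ satisfies
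\[
g[\vex]-g[\chv_G]\ >\ \ell\gap_h(\vex)-\lambda(a+b)+\lambda(b-r^{k+1}a)\ \geq\ \ell\gap_h(\vex)-2\lambda r^{k+1}a .
\]
This is non-negative by (\ref{eq.margin}) and the upper bound on $\lambda$. \eoproof

Part (a) follows the usual pattern of consistency proofs for BIC; see \cite{HE} for scores defined by imsets. Theorem \ref{thm.struct} is what makes this argument apply to fractional vertices.

\subsection{Learning Bayesian networks of unbounded treewidth}

One may hope to replace the bound on the treewidth by a bound on the number of parents, since faithful networks can then still be identified with polynomially many score evaluations \cite{CM}. For relaxations this is impossible.

\begin{theorem}\label{thm.lower}
Let $\calG$ contain all DAGs over $N$ with at most two parents per node and a planar moral graph. Then every consistent relaxation for $\calG$ has size $2^{\Omega(n^{1/10})}$. If $\calG$ contains all DAGs with at most two parents per node, the size is $2^{\Omega(\sqrt n)}$. Both bounds hold even if consistency is only required for binary variables.
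\end{theorem}

Let $q$ be even. For a set $U\subseteq\{1,\dots,q\}$ of odd size and a perfect matching $M$ of $\{1,\dots,q\}$, let $\cut(U,M)$ be the number of edges of $M$ with exactly one end in $U$. Rothvoss \cite{Rot} proved that the matrix with entries $\cut(U,M)-1$ has non-negative rank $2^{\Omega(q)}$; that is, so many non-negative matrices of rank one are needed to write it as their sum. We realize this matrix by entropies. The construction is a system of parity checks, in the spirit of the Tseitin formulas used for lower bounds in \cite{GJW}. Below, entropies are measured in bits and binary variables are added modulo $2$.

\begin{lemma}\label{lem.match}
There is a set $V$ of $O(q^2)$ binary variables with the following property. For every odd set $U$ there is a distribution over $V$, with entropy function $h_U$, and for every perfect matching $M$ there is a DAG $G_M$ over $V$ with at most two parents per node, such that always
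\[
\gap_{h_U}(\chv_{G_M})=\cut(U,M)-1 .
\]
\end{lemma}

\boproof Let $\rho$ and $X_{vw}$, for all ordered pairs of distinct $v,w\in\{1,\dots,q\}$, be independent fair bits. Put $\rho_v:=\rho$ for $v\in U$ and $\rho_v:=0$ otherwise. The set $V$ contains the $X_{vw}$ and
\[
X'_{vw}:=X_{vw}+\rho_v,\qquad S_{vw}:=\sum_{u\leq w,\ u\neq v}X_{vu},\qquad S'_{vw}:=S_{vw}+\rho_v,
\]
as well as $Y_{vw}:=X_{vw}+X_{wv}$ for $v<w$. Fix a list consisting of all $Y_{vw}$ and, for each $v$, the variable $S'_{vw}$ with the largest $w$. The remaining members of $V$ are the partial sums $W_1,\dots,W_p$ of this list. Each $X_{vw}$ occurs twice in the total sum and $|U|$ is odd, so $W_p=\rho$. In particular, $h_U(V)=q(q-1)+1$.

Given $M$, we {\em select} one variable from each pair $X_{vw},X'_{vw}$ and from each pair $S_{vw},S'_{vw}$. We take $X'_{vw}$ exactly when $w$ is the partner of $v$ in $M$, and $S'_{vw}$ exactly when the partner of $v$ is at most $w$. The graph $G_M$ is built in the following order.
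\begin{itemize}
\item[(1)] The selected $X$-variables have no parents. Each has entropy $1$.
\item[(2)] A selected $S$-variable is the sum of the selected $X$-variable with the same indices and the preceding selected $S$-variable of $v$, if there is one. These are its parents.
\item[(3)] The parents of $Y_{vw}$ are the selected $X$-variables with indices $vw$ and $wv$. Their sum is $Y_{vw}$, unless $vw$ is an edge of $M$ with exactly one end in $U$. In that case their sum is $Y_{vw}+\rho$. As $\rho$ is independent of the two parents, $Y_{vw}$ then has conditional entropy $1$.
\item[(4)] The parents of $W_j$ are the $j$-th member of the list and, for $j>1$, the variable $W_{j-1}$.
\item[(5)] An unselected variable has as parents the other member of its pair and $W_p$.
\end{itemize}
In (2), (4) and (5) each variable is a function of its parents. So $h_U[\chv_{G_M}]=q(q-1)+\cut(U,M)$. \eoproof

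To make the moral graphs planar, we use the familiar exchange of two bits by three additions.

\begin{lemma}\label{lem.planar}
Let $|V|=m$ and $n\geq\alpha m^5$, where $\alpha$ is a suitable absolute constant. To each distribution of binary variables over $V$, with entropy function $h$, one can assign a distribution of binary variables over $N$, with entropy function $h^+$. To each DAG $G$ over $V$ with at most two parents per node one can assign a DAG $G^+$ over $N$ with at most two parents per node and a planar moral graph. This can be done so that always $\gap_{h^+}(\chv_{G^+})=\gap_h(\chv_G)$.
\end{lemma}

\boproof Label the nodes of $N$ by the subsets of $V$ with at most two elements, using all labels as evenly as possible. The value of a node is the sum of the variables in its label. This defines $h^+$, and $h^+(N)=h(V)$.

Given $G$, we fill an array with $m+1$ columns with labels, row by row. The cells of the first row have the label $\emptyset$ and no parents. Each later cell has the cell above it as a parent. It also has the same label, except for one cell per row. That cell may change its label, and it has a horizontal neighbour of the cell above it as a second parent.

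Two neighbouring labels $A,A'$ with at most one element each can be exchanged in three rows:
\[
(A,A')\to(A\triangle A',A')\to(A\triangle A',A)\to(A',A).
\]
Every cell in these rows is a function of its parents.

Process the nodes $v$ of $G$ in a topological order. Let $A$ and $A'$ be the singleton labels of the parents of $v$, with $\emptyset$ for a missing parent. Take an entry $\emptyset$ of the current row, move it by exchanges next to another entry $A$, and change it to $A$. Then move it next to another entry $A'$ and change it to $\{v\}$. The last step has conditional entropy $h(v|\pa_G(v))$, and all other steps have conditional entropy $0$. When all nodes have been processed, reverse the row by exchanges of neighbours. After this, every possible label has occurred.

The array has $O(m^3)$ cells and there are $O(m^2)$ labels. So, for large $\alpha$, the cells can be identified with distinct nodes of $N$ carrying the right labels. Every remaining node gets a cell with its own label as its only parent. This defines $G^+$, and $h^+[\chv_{G^+}]=h[\chv_G]$. The moral graph of $G^+$ consists of pendant nodes and a subgraph of a grid with at most one diagonal in each square. It is therefore planar. \eoproof

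{\bf Proof of Theorem \ref{thm.lower}.} Let $\RR$ be a consistent relaxation of size $s$. Choose an even $q=\Omega(n^{1/10})$ for which both lemmas apply. We obtain distributions $P_U^+$ over $N$, with entropy functions $h_U^+$, and graphs $G_M^+\in\calG$.

We claim that $\gap_{h_U^+}\geq0$ on $\RR$. Choose $M$ with $\cut(U,M)=1$ and put $G:=G_M^+$. Then $\gap_{h_U^+}(\chv_G)=0$, so $P_U^+$ is Markovian with respect to $G$. Perturbing its conditional probability tables, we can write it as a limit of strictly positive distributions faithful to $G$. Let $h$ be the entropy function of one of these. If some $\vex\in\RR$ had $h[\vex]<h(N)=h[\chv_G]$, then $\vex$ would have a larger BIC score than $\chv_G$ with probability tending to $1$. This contradicts consistency. Hence $\gap_h\geq0$ on $\RR$, and the claim follows by continuity of entropy.

We finish with Yannakakis' factorization argument \cite{Yan}. Lift each $\chv_{G_M^+}$ to the polyhedron with $s$ inequalities that maps onto $\RR$. By the affine form of Farkas' lemma, each function $\gap_{h_U^+}$ is, on that polyhedron, a non-negative combination of the $s$ slacks and the constant $1$. Evaluating at the lifted points shows that the matrix $(\cut(U,M)-1)$ has non-negative rank at most $s+1$. Thus $s=2^{\Omega(q)}$.

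For the second bound, skip Lemma \ref{lem.planar}, take $q=\Omega(\sqrt n)$, and extend $V$ to $N$ by isolated constant variables. \eoproof

Our upper and lower bounds match on minor-closed classes.

\begin{theorem}\label{thm.dich}
Let $\mathcal K$ be a minor-closed class of undirected graphs, and let $\calG_n$ be the set of DAGs on $n$ nodes whose moral graph belongs to $\mathcal K$. The sets $\calG_n$ have consistent relaxations of size polynomial in $n$ if and only if $\mathcal K$ has bounded treewidth.
\end{theorem}

\boproof If the treewidth is at most $k$, take $\BB_k$ and apply Theorem \ref{thm.bn}(a). Robertson and Seymour \cite{RS} proved that a minor-closed class which omits a planar graph has bounded treewidth. So in the remaining case $\mathcal K$ contains all planar graphs, and Theorem \ref{thm.lower} applies. \eoproof

\section{Conclusions}

We have determined for which minor-closed restrictions a fixed linear program of polynomial size over characteristic imsets can learn the structure by maximizing BIC. For bounded treewidth, it is enough to require that a chordal cover can be rooted at every node. For unbounded treewidth, no choice of inequalities and auxiliary variables is enough.

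Several questions remain open. The sample size in Theorem \ref{thm.mn} is polynomial but large, partly because of the factor $n^{k+2}$ in Theorem \ref{thm.round}; we do not know whether this factor is needed. For networks with immoralities, our statement about BIC is asymptotic, and the explicit bound uses a larger penalty. Finally, Theorem \ref{thm.lower} concerns linear constraints chosen before the data are seen. It leaves room for semidefinite relaxations and for cutting planes that depend on the data.

\begin{thebibliography}{99}
\setlength{\parskip}{0pt}

\bibitem{ACP} S.~Arnborg, D.~G.~Corneil, A.~Proskurowski. Complexity of finding embeddings in a $k$-tree. {\em SIAM J. Algebraic Discrete Methods} 8 (1987).

\bibitem{CG} A.~Chechetka, C.~Guestrin. Efficient principled learning of thin junction trees. {\em NIPS} 2007.

\bibitem{Chi} D.~M.~Chickering. Optimal structure identification with greedy search. {\em J. Mach. Learn. Res.} 3 (2002).

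\bibitem{CM} D.~M.~Chickering, C.~Meek. Selective greedy equivalence search: finding optimal Bayesian networks using a polynomial number of score evaluations. arXiv:1506.02113.

\bibitem{CL} C.~K.~Chow, C.~N.~Liu. Approximating discrete probability distributions with dependence trees. {\em IEEE Trans. Inform. Theory} 14 (1968).

\bibitem{CJKB} J.~Cussens, M.~J\"arvisalo, J.~H.~Korhonen, M.~Bartlett. Bayesian network structure learning with integer programming: polytopes, facets, and complexity. arXiv:1605.04071.

\bibitem{Fio} S.~Fiorini. A short proof of a theorem of Falmagne. {\em J. Math. Psych.} 48 (2004).

\bibitem{GJW} M.~G\"o\"os, R.~Jain, T.~Watson. Extension complexity of independent set polytopes. {\em SIAM J. Comput.} 47 (2018).

\bibitem{GG} G.~Gottlob, G.~Greco. Decomposing combinatorial auctions and set packing problems. {\em J. ACM} 60 (2013).

\bibitem{HLS} R.~Hemmecke, S.~Lindner, M.~Studen\'y. Learning restricted Bayesian network structures. arXiv:1011.6664.

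\bibitem{HE} Z.~Hu, R.~J.~Evans. Towards standard imsets for maximal ancestral graphs. arXiv:2208.10436.

\bibitem{JSGM} T.~Jaakkola, D.~Sontag, A.~Globerson, M.~Meila. Learning Bayesian network structure using LP relaxations. {\em AISTATS} 2010.

\bibitem{KP} J.~H.~Korhonen, P.~Parviainen. Exact learning of bounded tree-width Bayesian networks. {\em AISTATS} 2013.

\bibitem{Lau} S.~L.~Lauritzen. {\em Graphical Models}. Clarendon Press, 1996.

\bibitem{Mar} R.~K.~Martin. Using separation algorithms to generate mixed integer model reformulations. {\em Oper. Res. Lett.} 10 (1991).

\bibitem{Meek} C.~Meek. Strong completeness and faithfulness in Bayesian networks. {\em UAI} 1995.

\bibitem{NB} M.~Narasimhan, J.~Bilmes. PAC-learning bounded tree-width graphical models. {\em UAI} 2004.

\bibitem{PFL} P.~Parviainen, H.~S.~Farahani, J.~Lagergren. Learning bounded tree-width Bayesian networks using integer linear programming. {\em AISTATS} 2014.

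\bibitem{RS} N.~Robertson, P.~D.~Seymour. Graph minors V: Excluding a planar graph. {\em J. Combin. Theory Ser. B} 41 (1986).

\bibitem{Rot} T.~Rothvoss. The matching polytope has exponential extension complexity. {\em J. ACM} 64 (2017).

\bibitem{KB} K.~S.~Sesh Kumar, F.~Bach. Convex relaxations for learning bounded treewidth decomposable graphs. arXiv:1212.2573.

\bibitem{Sre} N.~Srebro. Maximum likelihood bounded tree-width Markov networks. {\em Artificial Intelligence} 143 (2003).

\bibitem{Stu} M.~Studen\'y. {\em Probabilistic Conditional Independence Structures}. Springer, 2005.

\bibitem{SC} M.~Studen\'y, J.~Cussens. Towards using the chordal graph polytope in learning decomposable models. {\em Internat. J. Approx. Reason.} 88 (2017).

\bibitem{SCK} M.~Studen\'y, J.~Cussens, V.~Kratochv\'{\i}l. The dual polyhedron to the chordal graph polytope and the rebuttal of the chordal graph conjecture. {\em Internat. J. Approx. Reason.} 138 (2021).

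\bibitem{SH} M.~Studen\'y, D.~Haws. On polyhedral approximations of polytopes for learning Bayes nets. arXiv:1107.4708.

\bibitem{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. {\em J. Comput. System Sci.} 43 (1991).

\end{thebibliography}

\end{document}
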